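# Complex temperature in an exactly solvable satisfiability problem: a glass of hyperloops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partition function of the Caracciolo–Sportiello model over $GF(q)$, $q$ prime, as a polynomial in the complex Boltzmann factor $z$. Equivalently, we study the weight enumerator of a random linear code or of one of its cosets. For every variables-to-clauses ratio $\gamma\in(0,1)$ and noise $p<1$, we find the limits in probability of the free energy and of the distribution of zeros.

These agree with the Random Energy Model if and only if $q^\gamma\le q-1$. Otherwise, and so always for Boolean variables, there is an additional frozen phase, governed by the longest hyperloops.

We obtain a Poisson limit in the core of this phase. Where the zeros fill an area, their local limit at non-real points is that of a Gaussian analytic function, apart from two exceptional points which we exclude when $q\le3$.

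*Keywords:* random satisfiability, Random Energy Model, Fisher zeros, random linear codes, hyperloops.

## 1. Introduction

### 1.1 Motivations

Caracciolo and Sportiello [1] considered $M$ uniformly random linear equations in $N$ unknowns over $GF(q)$, with the number of violated equations as Hamiltonian. They solved the model at zero temperature and pointed out two structural facts. First, linearly independent configurations have independent energies, so the model resembles the Random Energy Model (REM). Second, a duality exchanges solutions with *hyperloops*, the linear dependencies among the clauses.

The REM has no such duality. Yet at real temperature the two models have the same free energy (see [2, 3]). It is thus natural to ask: **is there a phase in which the hyperloops govern the free energy, so that the analogy with the REM fails?**

We show that there is one, at complex temperature, and we determine the whole phase diagram. To our knowledge the question has not been considered before.

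### 1.2 Presentation of the material

The partition function can be expanded either over configurations or over hyperloops. Each expansion freezes in a region of its own, where it is dominated by its extreme terms. The first freezing is the usual glass phase, and the second is the new one. Upper bounds follow from two moments. The main work is to exclude exponentially large cancellations.

The plan is the following:

1. The rest of this section recalls earlier work.
2. Section 2 describes the model and states the results.
3. Section 3 proves the upper bounds.
4. Section 4 derives the Gaussian fluctuations.
5. Section 5 derives the free energy and compares it with that of the REM.
6. Section 6 studies the new phase at finite size, including its birth at the SAT/UNSAT transition.
7. Section 7 concludes. An appendix states the classical theorems that we use.

### 1.3 A prolog: the REM and random linear codes

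Derrida [4] predicted three phases for the REM at complex temperature: a paramagnet, a glass, and a fluctuation phase in which the zeros fill an area (see also the numerics of [5]). Kabluchko and Klimovsky [6] proved this for Gaussian energies, and found Gaussian and Poisson local limits. Our statements are modelled on theirs, but their proofs use the independence of all the energies. Subharmonic functions, which we use in Section 5, also appear in the recent treatment [7] of the spherical Sherrington–Kirkpatrick model.

In coding theory, the hyperloop expansion is the MacWilliams identity [8], and the first two moments of the weight distribution are well known [3, 9]. Hao, Huang, Livshyts and Tikhomirov [11] found the law of the minimum distance by a moment comparison. Section 6.1 is in the same spirit.

Linial and Mosheiff [10] expanded the higher moments over subspaces, as we shall do. They showed that the normalized moments of the weight counts are unbounded from some finite order on, so a truncation is needed. We truncate in both expansions at once, using the uncertainty principle of Donoho and Stark [12], and then bound the moments by matroid partition. The surviving terms are identified by the finite-difference argument familiar from the Darmois–Skitovich theorem.

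### 1.4 Nomenclature

Throughout, $q$ is a fixed prime, $b=q-1$ and $\omega=e^{2\pi i/q}$. The number of non-zero entries of a vector $y$ is its *length* $|y|$. For a function $f$ on $GF(q)^M$, $\|f\|$ is the $\ell^2$ norm and
$$\hat f(u)=q^{-M/2}\sum_y f(y)\,\omega^{-u\cdot y}.$$
"With high probability" means with probability tending to one.

## 2. The model

### 2.1 Description of the model

Let $J$ be a uniformly random $M\times N$ matrix over $GF(q)$, let $v\in GF(q)^M$, and put $\Delta=M-N$. With $z=e^{-\beta}$, the partition function is
$$Z(z)=\sum_{x\in GF(q)^N}z^{|Jx-v|}.$$

**Standing assumptions** (dropped only in Section 6.2). We let $M\to\infty$ with $N/M\to\gamma\in(0,1)$. The vector $v$ is deterministic. Either $v=0$, in which case we set $p=0$, or $|v|/M\to p\in(0,1)$.

These are the unfrustrated and frustrated models of [1], whose random $v$ is covered by conditioning. With high probability $J$ is injective, and $Z$ is then the weight enumerator of a coset of a uniformly random linear code of dimension $N$.

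### 2.2 The hyperloop expansion

Define the paramagnetic term, the ferromagnetic term and the dual variable by
$$P(z)=q^{-\Delta}(1+bz)^M,\qquad F(z)=z^{|v|},\qquad w=\frac{1-z}{1+bz}.$$
The map $z\mapsto w$ is an involution, and it sends $z_*=-1/b$ to infinity.

A hyperloop is a vector $u$ with $J^Tu=0$. Fourier inversion gives, for every $f$,
$$Y(f):=q^{\Delta/2}\sum_x f(Jx)=q^{N/2}\sum_{J^Tu=0}\hat f(u).\tag{1}$$
The transform of $y\mapsto z^{|y-v|}$ is $q^{-M/2}(1+bz)^Mw^{|u|}\omega^{-u\cdot v}$. Hence
$$Z=F+\sum_nS_nz^n=P\Big(1+\sum_nH_nw^n\Big),\tag{2}$$
where
$$S_n=\#\{x\ne0:|Jx-v|=n\},\qquad H_n=\sum_{u\ne0,\ J^Tu=0,\ |u|=n}\omega^{-u\cdot v}.$$
Each line of hyperloops contributes $b$ to $H_n$ if it is orthogonal to $v$, and $-1$ otherwise. In particular $H_n$ is an integer.

We shall compare these coefficients with
$$a_n=q^{-\Delta}\binom Mnb^n,\qquad \tilde a_n=q^{-N}\sum_{|u|=n}\omega^{-u\cdot v},\qquad c_n=q^{-N}\binom Mnb^n.$$
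They satisfy
$$\sum_na_nz^n=P,\qquad P\sum_n\tilde a_nw^n=F,\qquad|\tilde a_n|\le c_n.\tag{3}$$

### 2.3 The phase diagram

For $t\in[0,1]$ let $h(t)=t\ln b-t\ln t-(1-t)\ln(1-t)$, and
$$s(t)=h(t)-(1-\gamma)\ln q,\qquad\tilde s(t)=h(t)-\gamma\ln q.$$
Uniformly in $n$ we have $a_n=e^{Ms(n/M)+o(M)}$ and $c_n=e^{M\tilde s(n/M)+o(M)}$. The available energies and hyperloop lengths form the intervals
$$[e_-,e_+]=\{s\ge0\},\qquad[l_-,l_+]=\{\tilde s\ge0\}.$$
Both contain $b/q$ in their interior, and $e_-,l_->0$. Note that $l_+<1$ if and only if $q^\gamma>q-1$.

Put
$$r(t)=\frac t{b(1-t)},\qquad\tau(z)=\frac{b|z|^2}{1+b|z|^2},$$
with $r(1)=\infty$ and $\tau(\infty)=1$. Then $r(b/q)=1$, and
$$h'(t)=-\ln r(t),\qquad r(\tau(z))=|z|^2,\qquad\ln(1+br(t))=h(t)+t\ln r(t).\tag{4}$$

Define two *direct caps* and two *dual caps* on the Riemann sphere:
$$D_-=\{\tau(z)<e_-\},\quad D_+=\{\tau(z)>e_+\},\quad\tilde D_-=\{\tau(w)<l_-\},\quad\tilde D_+=\{\tau(w)>l_+\}.$$
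They surround $0$, $\infty$, $1$ and $z_*$ respectively. The second and the fourth may be empty.

The caps are disjoint. Indeed, let $\psi_z$ be the unit vector $(1,z,\dots,z)/\sqrt{1+b|z|^2}$, indexed by $GF(q)$. Then $|\hat\psi_z|=|\psi_w|$, and $|\psi_z|^2$ has entropy $h(\tau(z))$. So Theorem A of the appendix gives
$$s(\tau(z))+\tilde s(\tau(w))\ge0.\tag{5}$$
Up to a null set, the complement of the caps is
$$\Omega=\{e_-<\tau(z)<e_+,\ \ l_-<\tau(w)<l_+\}.$$

Three exponential rates compete. The first two are
$$\varphi_P=(\gamma-1)\ln q+\ln|1+bz|,\qquad\varphi_F=p\ln|z|.$$
The third is
$$\chi=\begin{cases}e_\pm\ln|z|&\text{on }D_\pm,\\ \varphi_P+l_\pm\ln|w|&\text{on }\tilde D_\pm,\\ \chi_0:=\tfrac12\big[(\gamma-1)\ln q+\ln(1+b|z|^2)\big]&\text{elsewhere.}\end{cases}$$
The first two take part only in the annuli
$$\mathcal A=\{r(e_-)\le|z|\le r(e_+)\},\qquad\tilde{\mathcal A}=\{r(l_-)\le|w|\le r(l_+)\}.$$
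Since $r(e_-)<1<r(e_+)$, the complement of $\mathcal A$ lies in the direct caps. Likewise, the complement of $\tilde{\mathcal A}$ lies in the dual caps.

**Theorem 1.** *Under the standing assumptions, $M^{-1}\ln|Z|$ converges in probability, in $L^1_{\rm loc}(\mathbb C)$, to*
$$\varphi=\max\big\{\chi,\ \ \varphi_P\ (\text{only if }z\in\mathcal A),\ \ \varphi_F\ (\text{only if }z\in\tilde{\mathcal A})\big\}.\tag{6}$$
*The measure giving mass $1/M$ to each zero of $Z$, with multiplicity, converges vaguely in probability to $\nu=\nabla^2\varphi/2\pi$.*

The limit measure can be read off from (6).

- In the *fluctuation phase* $\Omega_0=\{z\in\Omega:\chi_0>\max(\varphi_P,\varphi_F)\}$, it has density $b/[\pi(1+b|z|^2)^2]$.
- It has mass $\min(p,e_-)$ at $z=0$.
- If $q^\gamma>q-1$, it has mass $1-l_+$ at $z_*$. Indeed, in the disc $|w|>r(l_+)$,
$$\varphi=(\gamma-1)\ln q+(1-l_+)\ln|1+bz|+l_+\ln|1-z|.\tag{7}$$
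- The remaining mass lies where the maximum in (6) is attained twice. To see this, note that $\chi$ is $C^1$ across the boundaries of the caps. Also, by (3) and (4), $\varphi_P\le\chi$ on $\partial\mathcal A$ and $\varphi_F\le\chi$ on $\partial\tilde{\mathcal A}$.

We call *hyperloop glass* the part of $\tilde D_+$ in which (7) holds, and we call the disc $|w|>r(l_+)$ its *core*. For $q=2$ and $\gamma=1/2$, the mass at $z_*=-1$ is about $0.11$. The mere existence of this multiple zero is elementary, since it follows from (2) and a first moment bound.

The corresponding REM is obtained by replacing the vectors $Jx$, $x\neq 0$, with independent uniform vectors.

**Corollary.** *The free energy of this REM converges, in the same sense, to a function $\varphi_{\rm REM}$. Outside $\tilde D_+$ we have $\varphi=\varphi_{\rm REM}$, and in the hyperloop glass we have $\varphi<\varphi_{\rm REM}$. Thus the two free energies agree on all of $\mathbb C$ if and only if $q^\gamma\le q-1$.*

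### 2.4 Local statistics

Let $\mathcal E=\{\pm i\}$ for $q=2$, let $\mathcal E=\{e^{\pm2\pi i/3}\}$ for $q=3$, and let $\mathcal E=\emptyset$ for $q\ge5$. Put $\sigma=\sqrt{q-1}$ if $v=0$, and $\sigma=1$ otherwise.

**Theorem 2.** *Let $z_0\in\Omega\setminus(\mathbb R\cup\mathcal E)$, and set $z=z_0+(1+b|z_0|^2)\zeta/\sqrt{bM}$. Then*
$$G_M(\zeta)=\frac{q^{\Delta/2}(1+b|z_0|^2)^{M/2}}{\sigma\,(1+b\bar z_0z)^M}\,(Z-P-F)(z)$$
*converges in law, locally uniformly in $\zeta$, to $G(\zeta)=\sum_{k\ge0}\eta_k\zeta^k/\sqrt{k!}$, where the $\eta_k$ are independent standard complex Gaussians. If moreover $z_0\in\Omega_0$, the zeros of $Z$, in the variable $\zeta$, converge in law to those of $G$.*

*For $z_0\in\mathcal E$, the variable $G_M(0)$ does not converge to $G(0)$.*

For the next statement, suppose $q^\gamma>q-1$ and put $\rho=r(l_+)\in(1,\infty)$. Let $L$ be the largest $n$ with $c_n\ge b$. Then $L/M\to l_+$ and $1\le c_L/b\le\rho+o(1)$.

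**Theorem 3.** *Suppose $q^\gamma>q-1$. Along any subsequence on which $c_L/b\to\lambda$,*
$$\frac{Z}{P\,w^L}\ \longrightarrow\ \sum_{j\in\mathbb Z}\xi_j\,w^{-j}$$
*in law, locally uniformly in $\rho<|w|<\infty$. Here $\xi_j=bA_j-B_j$, and all the $A_j,B_j$ are independent Poisson variables. Their means are $\lambda\rho^j$ and $0$ if $v=0$, and $\lambda\rho^j/q$ and $\lambda\rho^jb/q$ if $0<p<1$.*

*The multiplicity of the zero of $Z$ at $z_*$, minus $M-L$, converges in law to $\min\{j:\xi_j\ne0\}$.*

## 3. Upper bounds from the first two moments

Remove from (1) the terms $x=0$ and $u=0$, and set
$$\Lambda(f)=Y(f)-q^{\Delta/2}f(0)-q^{N/2}\hat f(0).$$
This functional has two dual forms:
$$\Lambda(f)=q^{\Delta/2}\Big[\sum_{x\ne0}f(Jx)-q^{-\Delta}\sum_yf(y)\Big]=q^{N/2}\Big[\sum_{u\ne0,\,J^Tu=0}\hat f(u)-q^{-N}\sum_u\hat f(u)\Big].$$

From the first form, $|\mathbb E\Lambda(f)|\le q^{-N/2}\|f\|$. The sums of $f(Jx)$ over the $(q^N-1)/b$ punctured lines of $GF(q)^N$ are pairwise independent, and each has second moment at most $b^2q^{-M}\|f\|^2$. Therefore
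$$\mathbb E|\Lambda(f)|^2\le q\|f\|^2.\tag{8}$$

Take $f=\mathbf 1_{|y-v|=n}$, and then $\hat f=\mathbf 1_{|u|=n}\,\omega^{-u\cdot v}$. This gives $\mathbb E|S_n-a_n|^2\le qa_n$ and $\mathbb E|H_n-\tilde a_n|^2\le qc_n$. We also have $\mathbb ES_n\le a_n$ and $\mathbb E|H_n|\le c_n$. By Markov's inequality, with high probability, for all $n$,
$$|S_n-a_n|\le M^2\min(a_n,\sqrt{a_n}),\qquad|H_n-\tilde a_n|\le M^2\min(c_n,\sqrt{c_n}).\tag{9}$$

Define
$$\Xi=Z-\mathbf 1_{\mathcal A}P-\mathbf 1_{\tilde{\mathcal A}}F,\qquad R=\sum_n(S_n-\mathbf 1_{\mathcal A}a_n)z^n,\qquad\tilde R=\sum_n(H_n-\mathbf 1_{\tilde{\mathcal A}}\tilde a_n)w^n.$$
By (2) and (3), $\Xi=R$ outside the dual caps, and $\Xi=P\tilde R$ outside the direct caps.

**Lemma 1.** *When (9) holds,*
$$\tfrac1M\ln|R|\le\max_{e_-\le t\le e_+}\big(\tfrac12s(t)+t\ln|z|\big)+o(1),$$
$$\tfrac1M\ln|\tilde R|\le\max_{l_-\le t\le l_+}\big(\tfrac12\tilde s(t)+t\ln|w|\big)+o(1),$$
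*locally uniformly in $z\in\mathbb C\setminus\{0\}$ and $w\in\mathbb C\setminus\{0\}$ respectively. Hence $M^{-1}\ln|\Xi|\le\chi+o(1)$, locally uniformly off $\{0,1,z_*\}$.*

*Proof.* For $z\in\mathcal A$, (9) bounds the rate of $R$ by the maximum over $[0,1]$ of $\min(s,s/2)+t\ln|z|$. The derivative of $s(t)+t\ln|z|$ is $\ln(|z|/r(t))$. It is positive for $t<e_-$ and negative for $t>e_+$, so the maximum is attained in $[e_-,e_+]$.

For $z\notin\mathcal A$, use $S_n\le(M^2+1)a_n$. Since $S_n$ is an integer, it vanishes unless $n/M$ is within $o(1)$ of $[e_-,e_+]$. On this interval $s(t)+t\ln|z|$ is monotone, and it is largest at an endpoint where $s=0$. This proves the first bound. The second is proved in the same way.

By (4), the unconstrained maxima are attained at $t=\tau(z)$ and $t=\tau(w)$. Their values are $\chi_0$ and $\chi_0-\varphi_P$, the latter because
$$|1+bz|^2(1+b|w|^2)=q(1+b|z|^2).$$
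In a cap, the corresponding constrained maximum is at the nearest endpoint. This gives $\chi$. ∎

## 4. Derivation of the Gaussian fluctuations from integer moments

Consider the unit vector $g_z(y)=\prod_i\psi_z(y_i-v_i)$, and put
$$X(z)=\Lambda(g_z)=\frac{q^{\Delta/2}\,(Z-P-F)(z)}{(1+b|z|^2)^{M/2}}.$$
Under the probability distribution $|g_z|^2$, the length $|y-v|$ is binomial with parameters $(M,\tau(z))$. Under $|\hat g_z|^2$, the length $|u|$ is binomial with parameters $(M,\tau(w))$.

### 4.1 Truncation in both expansions

**Lemma 2.** *Let $z=z_M\to z_0\in\Omega$. There are functions $f=f_M$, with $\|f\|\le1$, such that*
$$\|f-g_z\|\to0,\qquad q^{\Delta/2}\|f\|_\infty\to0,\qquad q^{N/2}\|\hat f\|_\infty\to0.$$
*Consequently, $X(z)-Y(f)\to0$ in $L^2$.*

*Proof.* Translations preserve all these norms, so we may take $v=0$. The sphere $|y|=n$ has $q^\Delta a_n=q^Nc_n$ points. Let
$$A=\{y:a_{|y|}\le M^{-2}\},\qquad B=\{u:c_{|u|}\le M^{-2}\}.$$
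Because $\Delta+N=M$, we have $|A||B|\le(M+1)^2M^{-4}q^M\le q^M/4$ for large $M$.

Let $V_A$ be the space of functions supported in $A$, and $V_B$ the space of functions whose transform is supported in $B$. For $k_1\in V_A$ and $k_2\in V_B$,
$$|\langle k_1,k_2\rangle|\le q^{-M/2}\|k_1\|_1\|\hat k_2\|_1\le\tfrac12\|k_1\|\|k_2\|.$$
It follows that $\|k_1\|+\|k_2\|\le2\|k_1+k_2\|$.

Let $w_0$ be the dual of $z_0$, and choose $\delta>0$ smaller than both $s(\tau(z_0))$ and $\tilde s(\tau(w_0))$. Define $A'\supset A$ and $B'\supset B$ by replacing the threshold $M^{-2}$ with $e^{\delta M}$. By binomial concentration, $\|g_z\mathbf 1_{A'}\|$ and $\|\hat g_z\mathbf 1_{B'}\|$ are at most $e^{-\kappa M}$, for some $\kappa>0$ and all large $M$.

Let $k=k_1+k_2$ be the orthogonal projection of $g_z$ on $V_A+V_B$, and put $f=g_z-k$. Then $\|f\|\le 1$, and
$$\|k\|^2=|\langle g_z,k_1\rangle+\langle g_z,k_2\rangle|\le2e^{-\kappa M}\|k\|.$$
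So $\|f-g_z\|\le2e^{-\kappa M}$. By construction, $f$ vanishes on $A$ and $\hat f$ vanishes on $B$.

Permutations and non-zero rescalings of the coordinates preserve $g_z$, $V_A$ and $V_B$. Hence $f$ and $\hat f$ are constant on spheres. For $|y|=n$ we therefore have
$$q^\Delta|f(y)|^2=\|f\,\mathbf 1_{|\cdot|=n}\|^2/a_n.$$
This is zero on $A$, at most $9M^2e^{-2\kappa M}$ on $A'\setminus A$, and at most $e^{-\delta M}$ elsewhere. The same argument applies to $q^N|\hat f|^2$.

The last assertion follows from (8) and the definition of $\Lambda$. ∎

### 4.2 Calculation of the moments

Fix $m$, and write $m$ replicas $x_1,\dots,x_m$ as the columns of an $N\times m$ matrix. Let $T\subset GF(q)^m$ be its row space, and $d=\dim T$. The $M$ rows of $(Jx_1,\dots,Jx_m)$ are independent and uniform in $T$. There are $\prod_{j=0}^{d-1}(q^N-q^j)$ matrices with row space $T$. Thus
$$\mathbb E\prod_{a=1}^mY(f_a)=\sum_T\Big[\prod_{j=0}^{d-1}(1-q^{j-N})\Big]q^{\Delta(m/2-d)}\,W_T,\qquad W_T=\sum\prod_{a=1}^mf_a(y_a).\tag{10}$$
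The last sum runs over the $M\times m$ matrices $(y_1,\dots,y_m)$ with all rows in $T$. The number of subspaces $T$ does not depend on $M$, and each square bracket tends to one.

For a set $S$ of coordinates, let $\operatorname{rk}S$ be the dimension of the projection of $T$ on $S$. This is the rank function of a matroid. Its bases are the sets of coordinates on which $T$ projects bijectively, and we call them *bases of $T$*. Their complements are the bases of $T^\perp$.

Suppose that $T$ has two disjoint bases $I_1$ and $I_2$. The Cauchy–Schwarz inequality then gives
$$\sum\prod_a|f_a(y_a)|\le\prod_{a\in I_1\cup I_2}\|f_a\|\prod_{a\notin I_1\cup I_2}\|f_a\|_\infty.\tag{11}$$

**Lemma 3.** *Let $\|f_a\|\le1$ for all $a$, and put $\epsilon_1=q^{\Delta/2}\max_a\|f_a\|_\infty$ and $\epsilon_2=q^{N/2}\max_a\|\hat f_a\|_\infty$. There are integers $n_1,n_2\ge0$, depending only on $T$, such that*
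$$q^{\Delta(m/2-d)}|W_T|\le\epsilon_1^{n_1}\epsilon_2^{n_2}.$$
*If $n_1=n_2=0$, then $\{1,\dots,m\}$ is the disjoint union of two bases of $T$.*

*Proof.* Let $E_1$ maximize $|S|-2\operatorname{rk}S$, let $n_1\ge0$ be the maximum, and let $E_2$ be the complement of $E_1$. Let $T_1$ be the projection of $T$ on $E_1$. Let $T_2\subset GF(q)^{E_2}$ consist of the vectors of $T$ that vanish on $E_1$. The rank function of $T_2$ is $\operatorname{rk}(E_1\cup S)-\operatorname{rk}E_1$.

Maximality gives
$$|E_1\setminus S|\ge2(\operatorname{rk}E_1-\operatorname{rk}S)\quad\text{for }S\subset E_1,$$
$$|S|\le2\big(\operatorname{rk}(E_1\cup S)-\operatorname{rk}E_1\big)\quad\text{for }S\subset E_2.$$
By Theorem B, $T_1$ has two disjoint bases, which leave out $n_1$ coordinates. By the same theorem, $E_2$ is covered by two bases of $T_2$. Their complements are disjoint bases of $T_2^\perp$, which leave out $n_2:=2\dim T_2-|E_2|$ coordinates. Note that $m-2d=n_1-n_2$.

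In $W_T$, first fix the columns indexed by $E_1$. The other columns then range over a coset of $T_2^M$. By Poisson summation, the sum over this coset is $q^{Mn_2/2}$ times a sum over $(T_2^\perp)^M$ of $\prod_{a\in E_2}\hat f_a(u_a)$, multiplied by phases. By (11), its modulus is at most $(q^{M/2}\max_a\|\hat f_a\|_\infty)^{n_2}$.

Now sum over $T_1^M$. By (11) again, this costs a factor of at most $(\max_a\|f_a\|_\infty)^{n_1}$. Multiplying by $q^{\Delta(n_1-n_2)/2}$ gives the bound.

If $n_1=n_2=0$, then $m=2d$ and $|S|\le2\operatorname{rk}S$ for every $S$. Theorem B gives the last assertion. ∎

### 4.3 The surviving subspaces

**Lemma 4.** *Let $z_1,\dots,z_m$ converge to points of $\Omega\setminus\mathcal E$, and let $f_a$ have the properties of Lemma 2 for $z_a$. Then*
$$\mathbb E\prod_aY(f_a)=\sum_{\text{pairings}}\ \prod_{\{a,a'\}}K(z_a,z_{a'})+o(1),$$
*where*
$$K(z,z')=\frac{(1+bzz')^M+(q-2)(1+bzz')^{M-|v|}\big(z+z'+(q-2)zz'\big)^{|v|}}{(1+b|z|^2)^{M/2}(1+b|z'|^2)^{M/2}}.\tag{12}$$

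*Proof.* By Lemmas 2 and 3, only subspaces with two complementary bases survive in (10). After reordering the coordinates, such a subspace is a graph $T=\{(y,Cy)\}$, with $C\in GL(d,GF(q))$ and $m=2d$.

By (11) and multilinearity, replacing each $f_a$ by $g_{z_a}$ changes $W_T$ by $o(1)$. After this replacement, $W_T$ is a product of $M$ factors, one for each clause, all of modulus at most one. The $(1-p+o(1))M$ clauses with $v_i=0$ give the same factor, $\sum_{y\in T}\prod_a\psi_{z_a}(y_a)$. Hence $W_T\to0$ unless this factor has modulus one at the limit points.

Suppose that it does, and write $z_a$ for the limit points in the next two paragraphs. Equality in the Cauchy–Schwarz inequality means that
$$\Phi(y)=\prod_{j=1}^d\psi_{z_{d+j}}\big((Cy)_j\big)$$
is a product of non-vanishing functions of the single coordinates of $y$. Assume that row $j$ of $C$ has two non-zero entries $\alpha$ and $\alpha'$. Let $\mathbf e$ and $\mathbf e'$ be the unit vectors of their columns. Then, for all $y$,
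$$\frac{\Phi(y)\,\Phi(y+\mathbf e+\mathbf e')}{\Phi(y+\mathbf e)\,\Phi(y+\mathbf e')}=1.$$
The left side is a product of functions of the single coordinates of $Cy$. These coordinates vary independently, so each factor is constant. The $j$-th factor is $z_{d+j}^{-D(x)}$, where $x=(Cy)_j$ and
$$D(x)=\mathbf 1_{x=0}+\mathbf 1_{x=-\alpha-\alpha'}-\mathbf 1_{x=-\alpha}-\mathbf 1_{x=-\alpha'}.$$

There are three cases.

- For $q=2$, $D$ takes the values $\pm2$, so $z_{d+j}^4=1$.
- For $q=3$, $D$ takes the values $1,-2$ or the values $2,-1$, so $z_{d+j}^3=1$.
- For $q\ge5$, $D$ takes the value $0$ and one of the values $\pm1$, so $z_{d+j}=1$.

None of these can occur in $\Omega\setminus\mathcal E$, since $1,z_*\notin\Omega$.

Thus $C$ has one non-zero entry in each row. The subspaces of this form correspond bijectively to the pairings of $\{1,\dots,m\}$ with a non-zero scalar $\mu$ attached to each pair. Summing over $\mu$, a pair contributes $\sum_{\mu\ne0}\sum_yg_z(y)g_{z'}(\mu y)$. Before normalization, a clause gives the factor $1+bzz'$ if $v_i=0$ or $\mu=1$, and $z+z'+(q-2)zz'$ otherwise. This is (12). ∎

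### 4.4 Proof of Theorem 2

Let $z,z'$ correspond to $\zeta,\zeta'$. The identity
$$(1+bz\bar z')(1+b|z_0|^2)-(1+bz\bar z_0)(1+bz_0\bar z')=b(z-z_0)(\bar z'-\bar z_0)$$
gives, locally uniformly,
$$\left[\frac{(1+bz\bar z')(1+b|z_0|^2)}{(1+bz\bar z_0)(1+bz_0\bar z')}\right]^M\to e^{\zeta\bar\zeta'}.\tag{13}$$
In particular, $G_M(\zeta)$ is $X(z)$ times a deterministic, locally bounded factor.

Since $z_0$ is not real, $|1+bz_0^2|<1+b|z_0|^2$. Hence $K(z,z')\to0$.

In $K(z,\bar z')$, the second term is $q-2$ times the first if $v=0$, and it is absent if $q=2$. If $p>0$ and $q\ge3$, it tends to zero, because
$$\frac{z_0+\bar z_0+(q-2)|z_0|^2}{1+b|z_0|^2}=1-\frac{|1-z_0|^2}{1+b|z_0|^2}\in[-1/b,\,1).$$

We have $\overline{Y(f)}=Y(\bar f)$, and $\bar f$ has the properties of Lemma 2 for $\bar z$. So Lemma 4 covers all mixed moments. By (13), the suitably normalized variables $Y(f)$ have in the limit the moments of a complex Gaussian field with covariance $e^{\zeta\bar\zeta'}$. The method of moments and Lemma 2 now show that the finite-dimensional laws of $G_M$ converge to those of $G$.

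By (8), $\mathbb E|G_M(\zeta)|^2$ is locally bounded. Since $G_M$ is analytic, Montel's theorem gives tightness, and so $G_M\to G$ in law. If $z_0\in\Omega_0$, the contributions of $P$ and $F$ to $G_M$ are exponentially small. Hurwitz's theorem then gives the convergence of the zeros.

Finally, let $z_0\in\mathcal E$. Then $z_0^{|y+y'|}=z_0^{|y|}z_0^{|y'|}\omega^{\mu\,y\cdot y'}$ for a fixed $\mu\ne0$. So $\Gamma(x)=z_0^{|Jx-v|-|v|}$ satisfies
$$\Gamma(x+x')=\Gamma(x)\Gamma(x')\,\omega^{\mu\,Jx\cdot Jx'}.$$
It follows that $|Z(z_0)|^2=q^N\sum_{J^TJx=0}\Gamma(x)$, and that $\Gamma$ is a character on $\ker J^TJ$. Therefore
$$q^{-N}|Z(z_0)|^2\in\{0,1,q,q^2,\dots\}.$$
Since $\sigma G_M(0)=q^{-N/2}Z(z_0)+o(1)$, convergence to $G(0)$ is impossible. ∎

Such Gauss sum evaluations are classical. The points of $\mathcal E$ correspond to special points of the Tutte polynomial in [13].

## 5. Derivation of the free energy

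### 5.1 The edges of the two spectra

The Gaussian limit just outside a cap gives the information that we need inside it.

**Lemma 5.** *Let $e\in\{e_-,e_+\}$ with $e<1$. Let $\varepsilon>0$, and let $d_n$ be deterministic complex numbers, possibly depending on $M$. With high probability, there is $n$ with $|n/M-e|\le\varepsilon$ and $|S_n-d_n|\ge1$. The same holds with $H_n$ and $l_\pm$ in place of $S_n$ and $e_\pm$.*

*Proof.* On the circle $\tau(z)=e$, inequality (5) gives $l_-\le\tau(w)\le l_+$. The modulus $|w|$ is strictly monotone along the upper half of this circle, so both inequalities are strict at its non-real points. We can therefore choose $z\in\Omega\setminus(\mathbb R\cup\mathcal E)$ with $|\tau(z)-e|<\varepsilon$.

Let $I\subset(e_-,e_+)$ be a compact neighbourhood of $\tau(z)$, lying within $\varepsilon$ of $e$. Restricting $g_z$ to $|y-v|/M\in I$ changes it by $o(1)$ in norm. By (8),
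$$X(z)-\sum_{n/M\in I}\beta_n(S_n-a_n)\to0\ \text{ in }L^2,\qquad\beta_n=\frac{q^{\Delta/2}z^n}{(1+b|z|^2)^{M/2}}.$$
Here $|\beta_n|^2a_n\le1$, and $a_n$ is exponentially large for $n/M\in I$. So $\sum_{n/M\in I}|\beta_n|\to0$.

On the event that $|S_n-d_n|<1$ for all these $n$, the sum above is within $o(1)$ of a deterministic number. By Theorem 2 the sum converges to a law with bounded density, so this event has probability tending to zero.

For $H_n$, exchange the roles of $z$ and $w$, restrict $\hat g_z$, and use the second form of $\Lambda$. ∎

### 5.2 Proof of Theorem 1

It suffices to show that every subsequence has a further subsequence along which the convergence is almost sure.

Fix a dense sequence $(z_k)$ in $\Omega\setminus(\mathbb R\cup\mathcal E)$. By Theorem 2, $M^{-1}\ln|\Xi(z_k)|\to\chi_0(z_k)$ in probability. After a diagonal extraction, we may assume that almost surely:

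- all these limits hold;
- (9) holds for all large $M$;
- each event of Lemma 5 holds for all large $M$, for $\varepsilon=1,\frac12,\frac13,\dots$ and for the finitely many choices of $(d_n)$ made below.

Fix such a realization. We first show that $M^{-1}\ln|\Xi|\to\chi$ locally in measure.

*In $\Omega$.* Here $\Xi=Z-P-F$, so $M^{-1}\ln|\Xi|$ is subharmonic. Lemma 1 and the limits at the points $z_k$ show, by Theorem C, that this sequence is precompact in $L^1_{\rm loc}$ on each component of $\Omega$. Any subharmonic limit $u$ satisfies $u\le\chi_0$, and $u(z_k)\ge\chi_0(z_k)$ for all $z_k$ in the component. By upper semicontinuity, $u=\chi_0$.

*In a direct cap.* Let $e$ be the corresponding endpoint. Removing the centre and the circle $|z|=r(e)$ leaves two open annuli. Let $U$ be one of them. On $U$ we have $\Xi=\sum_n(S_n-d_n)z^n$, where either $d_n=a_n$ for all $n$, or $d_n=0$ for all $n$. The function
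$$u_M=M^{-1}\ln|\Xi|-e\ln|z|$$
is subharmonic on $U$. By Lemma 1, it is at most $o(1)$ on compact sets.

Let $K_0\subset U$ be a circle $|z|=r_0$. Cauchy's coefficient inequality and Lemma 5 give $\max_{K_0}u_M\ge-\varepsilon|\ln r_0|$, for every $\varepsilon>0$ and all large $M$. By Theorem C, the sequence $(u_M)$ is precompact, and any subharmonic limit $u$ satisfies $u\le0$ and $\max_{K_0}u\ge0$. The maximum principle forces $u=0$.

*In a dual cap.* Apply the same argument to $\tilde R=\Xi/P$ in the variable $w$, with $d_n=\tilde a_n$ or $d_n=0$.

Now $Z=\Xi+\mathbf 1_{\mathcal A}P+\mathbf 1_{\tilde{\mathcal A}}F$, and the three terms have rates $\chi$, $\varphi_P$ and $\varphi_F$. These rates are piecewise real-analytic. Among their pieces, $\chi_0$ is nowhere harmonic. The others are combinations of $1$, $\ln|z|$, $\ln|1-z|$ and $\ln|1+bz|$. Comparing coefficients shows that the rates are distinct almost everywhere, with one exception: $\chi=\varphi_F$ on $D_\pm$ when $p=e_\pm$.

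In that case, apply the argument for the cap to $\Xi+F$ instead. This function obeys the same upper bound, and only the number $d_{|v|}$ changes.

In all cases, then, a single term dominates at almost every point. So $M^{-1}\ln|Z|\to\varphi$ locally in measure. These functions are subharmonic on $\mathbb C$, bounded above by $\ln q+\ln^+|z|$, and non-negative at $z=1$. By Theorem C they are precompact in $L^1_{\rm loc}$, so they converge there. Taking Laplacians gives the convergence of the zeros. ∎

### 5.3 Proof of the Corollary

For the REM, define $\Lambda$ by its first form. Then (8) and the first bound of Lemma 1 hold with the same proofs.

Let $z$ be non-real, with $e_-<\tau(z)<e_+$. Set $g_z$ to zero on the translate $A'+v$ of the set in Lemma 2. By (8), this changes $X(z)$ by $o(1)$ in $L^2$. What remains is, up to $o(1)$, a sum of independent centred terms that are uniformly exponentially small. Its variance tends to $1$, and the mean of its square tends to $0$. By Lindeberg's theorem, $X(z)$ tends to a standard complex Gaussian.

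Sections 5.1 and 5.2 now apply with no dual caps. They give $\varphi_{\rm REM}$ by formula (6), with $\tilde D_\pm=\emptyset$ and $\tilde{\mathcal A}=\mathbb C$. So the two free energies can differ only in the dual caps.

For $\tilde D_-$, use
$$2(\chi_0-\varphi_P)=\ln(1+b|w|^2)-\gamma\ln q,\qquad\varphi_F-\varphi_P\le\ln(1+b|w|)-\gamma\ln q,$$
where the inequality comes from (3). By (4),
$$\ln(1+br(l_-))-\gamma\ln q=l_-\ln r(l_-)<0.$$
Hence $\chi\le\chi_0<\varphi_P$ throughout $\tilde D_-$, and $\varphi_F<\varphi_P$ on $\tilde D_-\setminus\tilde{\mathcal A}$. Both free energies therefore equal $\max(\varphi_P,\varphi_F)$ on $\tilde D_-$.

In the hyperloop glass, strict concavity of $\tilde s$ gives $\varphi=\chi<\chi_0\le\varphi_{\rm REM}$. This phase is non-empty whenever $\tilde D_+$ is, since it contains the core. Finally, $\tilde D_+$ is non-empty exactly when $q^\gamma>q-1$. ∎

## 6. The hyperloop glass at finite size

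### 6.1 Proof of Theorem 3

The ratio $c_{n-1}/c_n=n/[b(M-n+1)]$ increases with $n$. Its value $\rho_M$ at $n=L$ tends to $\rho$. Hence $c_{L-j}/b\to\lambda\rho^j$ for fixed $j$, and
$$c_{L-j}\le c_L\,\rho_M^{\,j}\quad\text{for all }j.\tag{14}$$

Classify the lines of $GF(q)^M$ by their length $L-j$, and by whether they are orthogonal to $v$. There are $q^Nc_{L-j}/b$ lines of length $L-j$. If $v=0$, all of them are orthogonal to $v$.

If $0<p<1$, the orthogonal fraction tends to $1/q$. Indeed, let $u$ be uniform of length $L-j$, and let $k$ be the size of the intersection of the supports of $u$ and $v$. For $\mu\ne0$ we have $\mathbb E\,\omega^{\mu\,u\cdot v}=\mathbb E(-1/b)^k$. For $q\ge3$ this tends to zero because $k\to\infty$ in probability. For $q=2$ it tends to zero because the hypergeometric law of $k$ is unimodal and its largest atom tends to zero.

We claim that the numbers of hyperloop lines in any finite collection of classes converge to independent Poisson variables. Any $d$ linearly independent lines lie in $\ker J^T$ with probability $q^{-Nd}$. So, by the method of factorial moments, it suffices to show that dependent tuples of distinct lines contribute $o(1)$.

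In such a tuple, select a maximal independent subfamily. Every other line is one of boundedly many combinations of the selected ones, with at least two non-zero coefficients. The total contribution is therefore bounded by a constant times a finite sum of probabilities
$$\mathbb P\big(|u_1+\dots+u_k|=L+O(1)\big),\qquad k\ge2,\tag{15}$$
where the $u_i$ are independent and uniform on spheres of radii $L+O(1)$.

Each $u_i$ can be coupled, changing $o(M)$ entries with high probability, to a vector with independent entries. These entries are zero with probability $1-l_+$, and otherwise uniform among the non-zero values. Their non-trivial Fourier coefficients equal $\theta=1-ql_+/b$. Consequently
$$|u_1+\dots+u_k|/M\to(b/q)(1-\theta^k)$$
in probability, whereas $l_+=(b/q)(1-\theta)$. Since $b/q<l_+<1$, we have $0<|\theta|<1$, and so $\theta^k\ne\theta$. Thus (15) tends to zero, which proves the claim. It follows that $(H_{L-j})_j\to(\xi_j)_j$ in finite-dimensional laws.

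By (2),
$$\frac Z{Pw^L}=w^{-L}+\sum_jH_{L-j}\,w^{-j}.$$
To control the tails, use (14) and $\mathbb E|H_n|\le c_n$. The probability that some $H_{L-j}$ with $j<-j_0$ is non-zero is $O(\rho_M^{-j_0})$. For any $\rho'>\rho$, the terms with $j>j_0$ have expected supremum $O((\rho_M/\rho')^{j_0})$ on $|w|\ge\rho'$. Letting $j_0\to\infty$ proves the first assertion.

Again by (2), the multiplicity of $z_*$ is $M-\max\{n:H_n\ne0\}$ whenever this set is non-empty. The minimum of $\{j:\xi_j\ne0\}$ exists almost surely, because $\sum_{j<0}\rho^j<\infty$ and $\mathbb P(\xi_j=0)\to0$ as $j\to\infty$. The second assertion follows from the finite-dimensional convergence and the first tail bound. ∎

### 6.2 The SAT/UNSAT window

The new phase appears abruptly, together with the first hyperloop.

**Proposition.** *Let $M\to\infty$ with $\Delta\in\mathbb Z$ fixed and $v$ arbitrary. Let $\iota$ be the indicator that a non-zero hyperloop exists. For every $z\ne z_*$ with $|w|\ne1$,*
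$$\tfrac1M\ln|Z(z)|-\ln|1+bz|-\iota\,\tfrac bq\ln^+|w|\to0$$
*in probability. Moreover, $\mathbb P(\iota=0)\to\prod_{j\ge1}(1-q^{\Delta-j})$.*

*Proof.* The expected size of $\ker J^T$ is at most $1+q^\Delta$, so its dimension is tight. Given the dimension, it is a uniform subspace. Up to $o(1)$ in total variation, it is therefore spanned by independent uniform vectors.

Any two distinct lines of this span have independent binomial lengths, with parameters $(M,b/q)$. Hence all the lengths are $(b/q+o(1))M$, and their differences diverge in probability. A line of length $n$ contributes $bw^n$ or $-w^n$ to $Z/P$. So the constant term dominates if $|w|<1$, and the longest line, if there is one, dominates if $|w|>1$.

Finally, $\iota=0$ means that the rows of $J$ are independent. This has probability $\prod_{j=1}^M(1-q^{\Delta-j})$. ∎

The limiting product is the SAT/UNSAT scaling function of [1], evaluated at the dual point $-\Delta$.

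## 7. Conclusions

We have found the complex-temperature free energy and the limiting zeros of the model of [1], for all primes $q$, all $\gamma\in(0,1)$ and all $p<1$. Three points seem worth retaining:

1. The analogy with the REM holds in the whole plane exactly when $q^\gamma\le q-1$. Otherwise the duality produces a second glass phase, in which the longest hyperloops play the role of the ground states.
2. In the language of codes, Theorem 1 gives the limiting distribution of the roots of the weight enumerator of a random linear code, and of its cosets.
3. Where neither expansion freezes, the fluctuations at non-real points outside $\mathcal E$ are Gaussian, although the $q^N$ energies are built from only $MN$ random symbols.

We have not proved almost sure convergence in Theorem 1. Nor have we described the local statistics on the phase boundaries, on the real axis in $\Omega$, or in the glass phases outside the core of Theorem 3.

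## Appendix. Results from Fourier analysis, matroid theory and potential theory

**Theorem A** (entropic uncertainty [14]). *Let $\psi$ be a unit vector in $\mathbb C^q$, and $\hat\psi$ its unitary discrete Fourier transform. The Shannon entropies of $|\psi|^2$ and $|\hat\psi|^2$ sum to at least $\ln q$.*

**Theorem B** (Edmonds [15]). *The ground set $E$ of a matroid is a union of two bases if and only if $|S|\le2\operatorname{rk}S$ for all $S\subset E$. It contains two disjoint bases if and only if $|E\setminus S|\ge2(\operatorname{rk}E-\operatorname{rk}S)$ for all $S\subset E$.*

**Theorem C** ([16, Theorem 4.1.9]). *Let $u_j$ be subharmonic functions on a connected open subset of $\mathbb C$, uniformly bounded above on compact sets. Either $u_j\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function.*

*If $u_j\to u$ in $L^1_{\rm loc}$ with $u$ subharmonic, then $\limsup_j\sup_Ku_j\le\sup_Ku$ for every compact set $K$, and in particular for every single point.*
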